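\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\allowdisplaybreaks

\title{Private Information Retrieval With $h$-Neighbor Privacy on Regular Graphs of Large Girth: Linear Capacity and a Sharp Scaling Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study private information retrieval (PIR) on a storage graph when the required index must be hidden from every server within distance $h$ of the two servers that store the message. This requirement interpolates between local PIR and classical graph PIR, and its capacity is known for cycles. We consider $d$-regular graphs of girth at least $2h+4$, for every $d\ge2$ and $h\ge0$. On these graphs, we determine the capacity of linear schemes exactly, by a linear program with $O(d+h)$ variables. We prove that nonlinear schemes gain at most a factor of $\min\{4/3,\,1+4d^{-1/3}\}$, and gain nothing if $d\le4$ or $h=0$. As a consequence, for fixed $h$ and $d\to\infty$, the capacity over all schemes is asymptotic to $\frac14 d^{-h}(4/d)^{2^{-(h+1)}}$. Thus, each additional hop of privacy multiplies the number of protected servers by about $d$ and, up to a constant factor, takes the square root of the download per protected server. The converse rests on two inequalities that bound the usefulness of one answer for all amounts of side information at once.
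\end{abstract}

\section{Introduction and Motivation}
In private information retrieval (PIR) \cite{chor}, a user downloads one of $K$ messages without revealing its index to any individual server. The capacity is the largest ratio of retrieved symbols to downloaded symbols, and it is known under full replication \cite{sun}. In graph PIR (GPIR) \cite{raviv,sadeh}, the servers are the vertices of a graph, and each edge is a message stored at its two endpoints. The index is hidden from all servers, however far they are from the message. Local PIR (LPIR) \cite{local} is the opposite extreme, where it is hidden only from the two endpoints.

Nomeir, Meel and Ulukus \cite{source} join these models by giving each server its own privacy set. Their main example of the transition is \emph{two-sided $h$-neighbor privacy}, where the index is hidden from all servers within $h$ hops of the message. We call these servers \emph{protected}. They prove that the capacity of a cycle is $1/(h+2)$ and give bounds for paths. They also ask for general converse methods and for the asymptotic behavior of the capacity.

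Paths and cycles leave out a basic difficulty. When each server stores $d$ messages, an answer that mixes many messages is short, but its interference must be canceled by many neighbors. These neighbors are themselves protected, so their answers create further interference, and the process branches. To our knowledge, even the order of the capacity in $d$ has been open. For $h=0$, reference \cite{local} achieves rate at least $1/(2\sqrt d)$ on regular edge-transitive graphs, while its upper bound for them is $1/2$.

In this paper, we treat all $d$-regular graphs of girth at least $2h+4$. We show that their linear capacity is exactly $1/\Lambda(d,h)$, where $\Lambda(d,h)$ is the value of an explicit linear program (Theorem~\ref{thm:lin}). The capacity $C$ over all schemes exceeds this by a factor of at most $\min\{4/3,1+4d^{-1/3}\}$, and equals it if $d\le4$ or $h=0$ (Theorem~\ref{thm:gen}). For fixed $h$ and $d\to\infty$, we then obtain (Theorem~\ref{thm:law})
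\begin{align}
C\sim\frac{1}{4d^h}\left(\frac4d\right)^{2^{-(h+1)}}.
\end{align}
The optimal download therefore has order $d^{1/2},d^{5/4},d^{17/8},\ldots$ for $h=0,1,2,\ldots$. With equal message lengths, the first two results hold in the limit for random regular graphs (Corollary~\ref{cor:random}). We do not determine whether nonlinear schemes give a strict gain when $d\ge5$ and $h\ge1$.

Our scheme is built from sums over all $k$-subsets of the messages at a server. This pattern is used for LPIR in \cite{local}, and earlier in coded caching \cite{man} and layered regenerating codes \cite{layered}. We place sums of several sizes in one answer. The user decodes with shorter sums at more distant servers, and no server can tell which of its sums are used.

The converse extends the ordering argument that gives the $\Theta(N^{-1/2})$ GPIR capacity of the star on $N$ vertices \cite{sadeh}; see \cite{yao} for an exact result on four leaves. The closest earlier inequalities are the bounds for $(n,n-1,n-1)$ exact-repair regenerating codes. They are proved for linear codes in \cite{prakash,elyasi,duursma}, and recently for arbitrary codes by Tian \cite{tian}. In our language, they concern full recovery with one side information budget, and we claim no novelty for that case. Here, a server does not know its distance from the message. One answer must then serve $h+1$ different budgets with partial recovery, and the converse must add up their costs. Lemmas~\ref{lem:lin} and \ref{lem:gen} do this.

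Section~\ref{sec:form} gives the model, and Section~\ref{sec:ex} gives an example. Section~\ref{sec:one} proves the two single-server inequalities. Section~\ref{sec:reg} contains the capacity results, Section~\ref{sec:law} derives the scaling law, and Section~\ref{sec:conc} concludes.

\emph{Notations:} We write $[a]=\{1,\ldots,a\}$, $[a:b]=\{a,\ldots,b\}$, $y^+=\max(y,0)$ and $V_{>j}=(V_{j+1},\ldots,V_d)$. The $i$-fold iterate of $F$ is $F^i$. Entropies are in $q$-ary units.

\section{Problem Formulation}\label{sec:form}
\subsection{Preliminaries}
Let $G$ be a simple graph with vertices (servers) $[N]$ and edges (messages) $[K]$. The distance from a server to a message is its distance to the nearer endpoint. The girth is the length of a shortest cycle.

\begin{definition}[$h$-neighbor privacy]
The privacy set $\mathcal P_n$ of server $n$ is the set of messages at distance at most $h$ from $n$.
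\end{definition}

On paths and cycles, this is the two-sided requirement of \cite{source}. The case $h=0$ is LPIR.

\begin{definition}[The download program]
For $d\ge2$ and $h\ge0$, let $b_h=\sum_{i=0}^h(d-1)^i$. Then, $\Lambda=\Lambda(d,h)$ is the minimum of
\begin{align}
b_h\,d\sum_{k=1}^d\frac{x_k}{k}+(d-1)^{h+1}p_{h+1}
\end{align}
over probability vectors $(x_1,\ldots,x_d)$ and numbers $p_0=1,p_1,\ldots,p_{h+1}$ such that
\begin{align}
(d-1)p_{i+1}\ge mp_i-\sum_{k=1}^dx_k(m+1-k)^+,\qquad i\in[0:h],\ m\in[0:d-1].\label{eq:lp}
\end{align}
\end{definition}

We use an equivalent form. For any nonnegative vector $x$, put $X_m=\sum_{k\le m}x_k$ and
\begin{align}
F_x(p)=\frac1{d-1}\sum_{m=1}^{d-1}(p-X_m)^+,\qquad
J(x)=b_h\,d\sum_k\frac{x_k}k+(d-1)^{h+1}F_x^{h+1}(1).
\end{align}
The right side of \eqref{eq:lp} is $\sum_{l=1}^m(p_i-X_l)$, so \eqref{eq:lp} says that $p_{i+1}\ge F_x(p_i)$. The map $F_x$ is nondecreasing and sends $[0,1]$ into itself. Replacing each $X_m$ by $\min(X_m,1)$ increases no $x_k$ and does not change $F_x$ on $[0,1]$. Hence,
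\begin{align}
\Lambda=\min\Big\{J(x):x\ge0,\ \sum_kx_k\ge1\Big\}.\label{eq:J}
\end{align}

\subsection{Problem Statement}
We follow the model of \cite{source}. The messages $W_e$ are independent and uniform on $\mathbb F_q^{L_e}$. Their lengths may differ and are chosen with the scheme. To retrieve $W_\theta$, the user sends a query $Q_n^{[\theta]}$, possibly null, to each server $n$. The collection $\mathcal Q$ of all queries takes finitely many values and is independent of the messages. The answer $A_n^{[\theta]}$ is a fixed function of the received query and the storage of server $n$. Privacy and decodability require that
\begin{align}
&Q_n^{[\theta]}\text{ has the same law for all }\theta\in\mathcal P_n,\qquad n\in[N],\\
&H(W_\theta\mid A_{[N]}^{[\theta]},\mathcal Q)=0,\qquad\theta\in[K].
\end{align}
With $L_\Sigma=\sum_eL_e$ and $D_\theta=\sum_nH(A_n^{[\theta]})$, the rate is $R=L_\Sigma/\sum_\theta D_\theta$. Its supremum is the capacity $C$. A scheme is \emph{linear} if, for each query, the answer is an $\mathbb F_q$-linear function of the storage. The supremum over linear schemes is $C_{\rm lin}$.

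Our converses use only the entropies of the answers given the queries, and our scheme has fixed answer lengths for each $\theta$. The results are therefore the same if $D_\theta$ is the expected number of downloaded symbols.

\section{Motivating Example}\label{sec:ex}
\begin{example}[Cubic graphs with $1$-neighbor privacy]\label{ex:cubic}
Let $G$ be $3$-regular with girth at least $6$, and let $h=1$. Each message has $6$ symbols, which the user permutes privately. Let $a$ be the required message. Suppose that one endpoint stores $a,b,c$, and that the other server holding $b$ stores $b,e,f$. Table~\ref{tab:ex} shows this branch of the scheme. The other branches are alike, and the second endpoint supplies $a_4,a_5,a_6$.

Every protected server returns three $2$-sums and one $3$-sum. The $3$-sum is used at distance $0$ and discarded at distance $1$. The rate is $6/32=3/16$. With sums of a single size $k=1,2,3$, the rates would be $1/9$, $2/11$, $1/7$. For any probability vector $x$, we have $p_1=F_x(1)=1-x_1-x_2/2$ and
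\begin{align}
J(x)\ge3+6x_1+\tfrac32x_2+2(p_1-X_1)+\tfrac13(p_1-X_2)=\tfrac{16}3+\tfrac43x_1 .
\end{align}
Thus, $\Lambda(3,1)=16/3$, and Theorem~\ref{thm:gen} shows that $3/16$ is the capacity.
\end{example}

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
distance & servers & used for decoding & downloaded for privacy only\\
\hline
0 & 2 & $a_1+b_1,\ a_2+c_1,\ a_3+b_2+c_2$ & $b_3+c_3$\\
1 & 4 & $b_1+e_1,\ b_2+f_1$ & $e_2+f_2,\ b_3+e_3+f_3$\\
2 & 8 & $e_1$ & \\
\hline
\end{tabular}
\caption{The answer of one server at each distance in Example~\ref{ex:cubic}.}
\label{tab:ex}
\end{table}

\section{Results on a Single Server}\label{sec:one}
This section involves no graph and no privacy pattern. Let $V=(V_1,\ldots,V_d)$ be independent finite random variables, with $d\ge2$, and let the answer $A$ be a function of $V$.

\begin{definition}[Gain and cost]
Side information for $j\in[d]$ is a tuple $Z=(Z_l)_{l\ne j}$ of finite random variables whose law given $V$ has the form $\prod_{l\ne j}P(z_l\mid v_l)$. Its gain and cost are
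\begin{align}
g=I(V_j;A,Z),\qquad c=\sum_{l\ne j}I(V_l;Z_l).
\end{align}
The largest gain is $g_j^*=I(V_j;A,V_{\ne j})$. For $\lambda\ge0$, let $\Gamma_j(\lambda)=\sup_Z(\lambda g-c)$. When the $V_l$ are vectors, $\Gamma_j^{\rm lin}(\lambda)$ is the same supremum with each $Z_l$ a linear function of $V_l$.
\end{definition}

A sum of $k$ symbols offers each of its $k$ terms gain $1$ at cost $k-1$. The first lemma says that no linear answer is more useful in total than one collection of such sums, for all integer $\lambda$ simultaneously.

\begin{lemma}[Linear answers]\label{lem:lin}
Let the $V_l$ be uniform vectors over $\mathbb F_q$, and let $A$ be linear with $H(A)=r$. There are $k_1,\ldots,k_r\in[d]$ such that, for every integer $m\ge0$,
\begin{align}
\sum_{j=1}^d\Gamma_j^{\rm lin}(m)\le\sum_{s=1}^rk_s(m+1-k_s)^+.
\end{align}
\end{lemma}

\begin{Proof}
Write $A=\sum_lM_lV_l$, where $[M_1\cdots M_d]$ has $r$ independent rows. Choose distinct $z_1,\ldots,z_d$ in an extension $\mathbb F$ of $\mathbb F_q$, and consider the module of polynomial row vectors
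\begin{align}
\mathcal E=\{a(z)\in\mathbb F[z]^r:a(z_l)M_l=0\text{ for all }l\in[d]\}.
\end{align}
It contains $\prod_l(z-z_l)\mathbb F[z]^r$, so it is free of rank $r$. Take a basis $\beta_1,\ldots,\beta_r$ whose degrees $k_1,\ldots,k_r$ have the least sum, as in the theory of minimal bases \cite{forney}. The leading coefficient vectors are independent, since a dependence would let us lower one degree. Therefore,
\begin{align}
\deg\sum_sf_s\beta_s=\max_s(\deg f_s+k_s),\qquad f_s\in\mathbb F[z].\label{eq:deg}
\end{align}
Since $\mathcal E$ contains no nonzero constant, $k_s\ge1$. Since it contains $r$ elements of degree $d$ that are independent over $\mathbb F[z]$, \eqref{eq:deg} gives $k_s\le d$.

Let $B_m(z)$ be the matrix whose rows are the $\beta_s$ with $k_s\le m$. Let $r_m$ be its number of rows, and let $\xi_{j,m}=r_m-\operatorname{rank}B_m(z_j)$. Some $r_m\times r_m$ minor of $B_m$ is a nonzero polynomial, of degree at most $\sum_{k_s\le m}k_s$. Constant invertible row operations make $\xi_{j,m}$ rows vanish at $z_j$, so $(z-z_j)^{\xi_{j,m}}$ divides this minor. Counting roots gives
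\begin{align}
\sum_j\xi_{j,m}\le\sum_{s:\,k_s\le m}k_s.\label{eq:roots}
\end{align}

Let $\mathcal E_m$ be the space of elements of $\mathcal E$ of degree at most $m$. By \eqref{eq:deg}, $\dim\mathcal E_m-\dim\mathcal E_{m-1}=r_m$, and evaluation at $z_j$ maps $\mathcal E_m$ onto the row space of $B_m(z_j)$. Hence, its kernel $\mathcal N_{j,m}$ contains $(z-z_j)\mathcal E_{m-1}$ as a subspace of codimension $\xi_{j,m}$.

Now fix side information $Z_l=S_lV_l$ for $j$. Its cost is $c=\sum_{l\ne j}\operatorname{rank}S_l$. Its gain $g$ is the dimension of the space of all $aM_j$ such that $aM_l$ lies in the row space of $S_l$ for every $l\ne j$. Thus, there is a $g$-dimensional space $\mathcal T$ of row vectors on which $a\mapsto aM_j$ is injective, with $\sum_{l\ne j}\dim(\mathcal TM_l)\le c$. These properties persist when scalars are extended to $\mathbb F$.

Let $\mathcal E_m'$ consist of the elements of $\mathcal E_m$ with all coefficients in $\mathcal T$. It is defined by at most $g+c$ linear conditions on a space of dimension $(m+1)g$, so $\dim\mathcal E'_m\ge mg-c$. By injectivity, $\mathcal E_m'\subseteq\mathcal N_{j,m}$. Also, $\mathcal E_m'\cap(z-z_j)\mathcal E_{m-1}=(z-z_j)\mathcal E'_{m-1}$. It follows that $\dim\mathcal E'_m\le\dim\mathcal E'_{m-1}+\xi_{j,m}$. As $\mathcal E'_0=0$, we obtain
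\begin{align}
mg-c\le\sum_{t=1}^m\xi_{j,t}.
\end{align}
Taking the supremum over $Z$, summing over $j$ and applying \eqref{eq:roots} completes the proof.
\end{Proof}

For an arbitrary answer, we replace the integers $k_s$ by a measure. The function $\Gamma_j$ is convex, vanishes at $0$ and has slopes in $[0,g_j^*]$. Let $\mu_j$ be the measure on $[0,d-1]$ of total mass $g_j^*$ such that $\mu_j([0,\kappa])$ is the right derivative of $\Gamma_j$ at $\kappa$, for $\kappa<d-1$. Then,
\begin{align}
\Gamma_j(\lambda)\le\int(\lambda-\kappa)^+\,\mu_j(\mathrm d\kappa),\qquad\text{with equality for }\lambda\le d-1.\label{eq:mu}
\end{align}
One may think of $\mu_j(\mathrm d\kappa)$ as the amount of $V_j$ that is available at cost $\kappa$ per symbol.

\begin{lemma}[Arbitrary answers]\label{lem:gen}
For every $m\in[d]$, we have $H(A)\ge\sum_j\int w_m\,\mathrm d\mu_j$, where
\begin{align}
w_m(\kappa)=\frac{m-1}{m+1}(1-\kappa)^++\frac{2}{m(m+1)d}\sum_{l=0}^{d-1}\Big(m-\frac{l\kappa}{d-1}\Big)^+.
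\end{align}
\end{lemma}

\begin{remark}
The proof is an entropic form of the iterated subspace intersections of \cite{prakash}, with the conditionally independent copies of \cite{zy} in place of intersections. We then average over a random order, as in the usual proof of the Caro--Wei bound \cite{alon}.
\end{remark}

\begin{Proof}
We first work with the order $1,\ldots,d$. Put $O_0=A$ and $O_{t+1}=(O_t,U^t)$, where the components of $U^t=(U_1^t,\ldots,U_d^t)$ are independent given $(V,O_t)$. For $j\le t+1$, set $U_j^t=V_j$. For $j>t+1$, draw $U_j^t$ from the conditional law of $V_{>j}$ given $(V_j,O_t)$. In the latter case,
\begin{align}
(V_j,O_t,U_j^t)\text{ has the same law as }(V_j,O_t,V_{>j}).\label{eq:copy}
\end{align}
For $t\in[0:m-1]$, define
\begin{align}
\rho_{j,t}=\begin{cases}g_j^*,&j\le t+1,\\ I(V_j;O_t,V_{>j}),&j>t+1.\end{cases}
\end{align}

\paragraph{Step 1: Upper bound on the $\rho_{j,t}$.} Let
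\begin{align}
T_t=\sum_jH(V_j\mid O_t)-H(V\mid O_t)=\sum_jI(V_j;V_{>j}\mid O_t).
\end{align}
Then, $T_0=H(A)-\sum_jI(V_j;A)$. Given $O_t$, the channel from $V$ to $U^t$ is a product channel. Thus, $I(V;U^t\mid O_t)\le\sum_jI(V_j;U_j^t\mid O_t)$, and
\begin{align}
T_t-T_{t+1}=\sum_jI(V_j;U^t\mid O_t)-I(V;U^t\mid O_t)\ge0.
\end{align}
Let $\Phi_t=\sum_{j\le t}g_j^*+I(V_{>t};O_t)$, so that $\Phi_0=H(A)$. Since $O_t$ contains $A,V_1,\ldots,V_t$, we have $I(V_{t+1};O_t,V_{>t+1})\ge g_{t+1}^*$. The chain rule and the independence of the $V_j$ give
\begin{align}
\sum_j\rho_{j,t}=\sum_{j\le t+1}g_j^*+I(V_{>t+1};O_t)\le\Phi_t.
\end{align}
Moreover,
\begin{align}
\Phi_{t+1}-\sum_j\rho_{j,t}&=I(V_{>t+1};V_{t+1}\mid O_t)+I(V_{>t+1};U^t_{>t+1}\mid O_t,V_{t+1})\\
&\le I(V_{t+1};V_{>t+1}\mid O_t)+I(V;U^t_{>t+1}\mid O_t)\\
&\le I(V_{t+1};V_{>t+1}\mid O_t)+\sum_{j>t+1}I(V_j;U_j^t\mid O_t)\le T_t,
\end{align}
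where the last inequality uses \eqref{eq:copy}. By induction, $\sum_j\rho_{j,t}\le H(A)+tT_0$. Therefore,
\begin{align}
\sum_j\sum_{t=0}^{m-1}\rho_{j,t}\le\binom{m+1}2H(A)-\binom m2\sum_jI(V_j;A).\label{eq:upper}
\end{align}

\paragraph{Step 2: Lower bound on the $\rho_{j,t}$.} Fix side information $Z$ for $j$, with gain $g$, drawn independently of all the $U^t$ given $V$. Each $Z_l$ then depends on all other variables only through $V_l$. Put $c_t=\sum_{l<j}I(V_l;Z_l\mid O_t)\ge0$, and note that $c_0\le\sum_{l<j}I(V_l;Z_l)$. Let $m'=\min(m,j-1)$. For $t<m'$,
\begin{align}
c_t-c_{t+1}&=\sum_{l<j}I(Z_l;U^t\mid O_t)\ge\sum_{l<j}I(Z_l;V_{>l}\mid O_t)\label{eq:s1}\\
&\ge\sum_{l<j}I(Z_l;V_j\mid O_t,V_{>j},Z_{l+1},\ldots,Z_{j-1})\label{eq:s2}\\
&=I(Z_{<j};V_j\mid O_t,V_{>j})\ge g-\rho_{j,t}.\label{eq:s3}
\end{align}
In \eqref{eq:s1}, we keep only $U_l^t$, and use \eqref{eq:copy} if $l>t+1$ and data processing if $U_l^t=V_l$. Inequality \eqref{eq:s2} holds because $Z_{l+1},\ldots,Z_{j-1}$ are generated from $V_{>l}$ with independent noise. Inequality \eqref{eq:s3} holds because $(A,Z)$ can be generated in the same way from $(O_t,V_{>j},Z_{<j})$. Summing over $t<m'$, and using $\rho_{j,t}=g_j^*$ for the remaining $t$, gives
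\begin{align}
\sum_{t=0}^{m-1}\rho_{j,t}\ge(m-m')g_j^*+m'g-\sum_{l<j}I(V_l;Z_l).\label{eq:lower}
\end{align}

\paragraph{Step 3: Averaging.} Now carry out the construction for a uniformly random order. The number $l$ of predecessors of a given message $j$ is uniform on $[0:d-1]$. Given $l$, each other message precedes $j$ with probability $s=l/(d-1)$, and $m'=\min(m,l)$. For $l\ge1$, we average \eqref{eq:lower} given $l$ and then take the supremum over $Z$. This yields
\begin{align}
\mathbb E\Big[\sum_t\rho_{j,t}\,\Big|\,l\Big]\ge(m-m')g_j^*+s\,\Gamma_j(m'/s)\ge\int(m-s\kappa)^+\,\mu_j(\mathrm d\kappa),\label{eq:avg}
\end{align}
where equality in \eqref{eq:mu} applies because $m'/s\le d-1$. For $l=0$, the two ends of \eqref{eq:avg} both equal $mg_j^*$.

Finally, every $Z$ satisfies $g\le I(V_j;A)+I(V;Z)=I(V_j;A)+c$. Hence, $I(V_j;A)\ge\Gamma_j(1)=\int(1-\kappa)^+\mu_j(\mathrm d\kappa)$. We substitute this and \eqref{eq:avg} into the average of \eqref{eq:upper}, and divide by $\binom{m+1}2$.
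\end{Proof}

\section{Results on Regular Graphs of Large Girth}\label{sec:reg}
Unless stated otherwise, $G$ is now $d$-regular with $d\ge2$ and girth at least $2h+4$, under $h$-neighbor privacy. Such graphs exist for all $d$ and $h$.

By the girth condition, the edges incident to the servers within distance $h$ of $\theta$ form a tree $G_\theta$. It has $2(d-1)^i$ servers at distance $i\in[0:h+1]$. Its $2b_h$ internal servers are protected, and its leaves are not. The \emph{entry message} of a server in $G_\theta$ is $\theta$ at distance $0$, and otherwise is the edge to its parent. For a server $n$, a message $e$ stored there and $i\le h$, there are exactly $(d-1)^i$ values of $\theta$ for which $n$ is at distance $i$ with entry message $e$. In particular, $|\mathcal P_n|=db_h$.

Given a scheme, let $Q_n$ have the common law of $Q_n^{[\theta]}$, $\theta\in\mathcal P_n$. Each value of $Q_n$ defines a pair $(V,A)$ as in Section~\ref{sec:one}, where $V$ is the storage of server $n$. For any quantity $f$ attached to such a pair, write
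\begin{align}
\langle f\rangle=\frac1{L_\Sigma}\sum_{n=1}^N\mathbb E_{Q_n}[f],\qquad\tau=d\,\langle H(A)\rangle.
\end{align}

\begin{lemma}[Propagation of interference]\label{lem:tree}
For every scheme of rate $R$, there are $p_0,\ldots,p_{h+1}\ge0$ such that
\begin{align}
&1\le p_0\le\Big\langle\sum_jg_j^*\Big\rangle,\label{eq:p0}\\
&\lambda p_i-(d-1)p_{i+1}\le\Big\langle\sum_j\Gamma_j(\lambda)\Big\rangle,\qquad i\in[0:h],\ \lambda\ge0,\label{eq:pi}\\
&1/R\ge b_h\tau+(d-1)^{h+1}p_{h+1}.\label{eq:rate}
\end{align}
If the scheme is linear, \eqref{eq:pi} holds with $\Gamma_j^{\rm lin}$ in place of $\Gamma_j$.
\end{lemma}

\begin{Proof}
Fix $\theta$, and let $\mathcal F$ consist of $\mathcal Q$ and all messages outside $G_\theta$. For a server $n$ of $G_\theta$ with entry message $e$, let $Y_n$ collect the answers of $n$ and its descendants. Define
\begin{align}
\gamma_\theta(n)=I(W_e;Y_n\mid\mathcal F),\qquad
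p_i=\frac1{(d-1)^iL_\Sigma}\sum_\theta\ \sum_{n\text{ at distance }i}\gamma_\theta(n).
\end{align}
Let $u,v$ be the endpoints of $\theta$. The answers of servers outside $G_\theta$ are determined by $\mathcal F$, and $Y_u,Y_v$ are independent given $(W_\theta,\mathcal F)$. Thus,
\begin{align}
L_\theta=I(W_\theta;Y_u,Y_v\mid\mathcal F)\le\gamma_\theta(u)+\gamma_\theta(v),
\end{align}
which gives $p_0\ge1$.

Let $n$ be at distance $i\le h$, and condition on a value of $\mathcal F$. For each child $n'$, the variable $Y_{n'}$ is a function of the entry message of $n'$ and of the messages below $n'$. The latter are not stored at $n$, and are disjoint for different children. Hence, $(Y_{n'})_{n'}$ is side information for $e$ at server $n$. Averaged over $\mathcal F$, its gain is $\gamma_\theta(n)$ and its cost is $\sum_{n'}\gamma_\theta(n')$. By privacy,
\begin{align}
\gamma_\theta(n)\le\mathbb E_{Q_n}[g_e^*],\qquad
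\lambda\gamma_\theta(n)-\sum_{n'}\gamma_\theta(n')\le\mathbb E_{Q_n}[\Gamma_e(\lambda)],
\end{align}
where the right sides depend on $\theta$ only through $e$. Each pair $(n,e)$ occurs $(d-1)^i$ times at distance $i$. Summing proves the rest of \eqref{eq:p0}, as well as \eqref{eq:pi}.

A protected server contributes at least $\mathbb E_{Q_n}[H(A)]$ to $D_\theta$, and a leaf contributes at least $\gamma_\theta(n)$. Summing over $\theta$, with $|\mathcal P_n|=db_h$, proves \eqref{eq:rate}.

In a linear scheme, given $\mathcal F$ and up to a constant, $Y_{n'}=PW_{e'}+P'W'$. Here, $e'$ is the entry message of $n'$, and $W'$ is the uniform vector of messages below $n'$. The class of $Y_{n'}$ modulo the column space of $P'$ is a linear function of $W_{e'}$. Given the storage of $n$, the variable $Y_{n'}$ is uniform on this class. Replacing $Y_{n'}$ by its class therefore changes neither the gain nor the cost, and makes the side information linear.
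\end{Proof}

\begin{theorem}[Linear capacity]\label{thm:lin}
Let $d\ge2$ and $h\ge0$. For every $d$-regular graph of girth at least $2h+4$ with $h$-neighbor privacy, and over every finite field,
\begin{align}
C_{\rm lin}=\frac1{\Lambda(d,h)}.
\end{align}
It is achieved with messages of equal length.
\end{theorem}

\begin{remark}
For $d=2$ and a probability vector $x$, we have $J(x)=(h+1)(1+x_1)+(1-(h+1)x_1)^+$. Thus, $\Lambda(2,h)=h+2$, in agreement with the capacity of cycles in \cite{source}.
\end{remark}

\begin{Proof}
For the converse, apply Lemma~\ref{lem:lin} to each server and query, and put $x_k=\langle k\,|\{s:k_s=k\}|\rangle$. Then, $\tau=d\sum_kx_k/k$, and \eqref{eq:pi} gives the inequality in \eqref{eq:lp} for every integer $m\ge0$. Letting $m\to\infty$ with $i=0$ shows that $\sum_kx_k\ge p_0\ge1$. Also, $p_{h+1}\ge F_x^{h+1}(1)$. By \eqref{eq:rate} and \eqref{eq:J}, $1/R\ge J(x)\ge\Lambda$.

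For achievability, take a rational optimal probability vector $x$, and let $p_i=F_x^i(1)$. Define $y_{i,k}=(\min(p_i,X_k)-X_{k-1})^+$, which selects mass $p_i$ from $x$, starting with the smallest $k$. Then,
\begin{align}
0\le y_{i,k}\le x_k,\qquad\sum_ky_{i,k}=p_i,\qquad\sum_k(k-1)y_{i,k}=(d-1)p_{i+1}.\label{eq:y}
\end{align}
Put $\ell_k=L/\big(2\binom{d-1}{k-1}\big)$, and choose the common length $L$ so that all $x_k\ell_k$ and $y_{i,k}\ell_k$ are integers. The user permutes the symbols of each message uniformly and independently.

Every protected server is asked for the same \emph{template} of sums, listed in a fixed order. For each $k$ and each $k$-subset of its messages, the template has $x_k\ell_k$ sums, each with one slot for every message of the subset. Each message thus has $L/2$ slots, and these will hold distinct symbols.

The user fills the slots from $\theta$ outward. A server at distance $i$ is assigned $p_iL/2$ \emph{requested} symbols of its entry message $e$. The two endpoints are assigned the two halves of $W_\theta$. If $i\le h$, the user privately marks $y_{i,k}\ell_k$ sums for each $k$-subset containing $e$. There are $p_iL/2$ marked sums, and the requested symbols go into their $e$-slots. All remaining slots are filled with other distinct symbols. By \eqref{eq:y}, each other message of the server occurs in
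\begin{align}
\sum_{k\ge2}\binom{d-2}{k-2}y_{i,k}\ell_k=\frac L2\sum_k\frac{k-1}{d-1}\,y_{i,k}=p_{i+1}\frac L2
\end{align}
marked sums. Its symbols in those sums become the requested symbols of the corresponding child. A leaf returns its requested symbols directly, and no server outside $G_\theta$ is queried.

The user decodes from the leaves inward. The requested symbols of the children cancel all interference in the marked sums of the parent, and the two endpoints finally yield $W_\theta$.

A protected server sees, independently for each of its messages, a uniformly random injection from the slots into $[L]$. This law does not depend on $\theta\in\mathcal P_n$. The leaves are at distance $h+1$, so their queries are unconstrained.

The template has $\sum_k\binom dkx_k\ell_k=\frac L2\,d\sum_kx_k/k$ sums. With $2b_h$ protected servers and $2(d-1)^{h+1}$ leaves, the download is $LJ(x)=L\Lambda$ for every $\theta$.
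\end{Proof}

\begin{remark}
The same scheme achieves rate at least $1/\Lambda(d,h)$ on every graph of maximum degree at most $d$ and girth at least $2h+4$, including forests. It suffices to pad each server with all-zero messages.
\end{remark}

\begin{theorem}[Arbitrary schemes]\label{thm:gen}
Under the assumptions of Theorem~\ref{thm:lin},
\begin{align}
\frac1{\Lambda(d,h)}\le C\le\frac{\min\{4/3,\ 1+4d^{-1/3}\}}{\Lambda(d,h)}.
\end{align}
If $d\le4$ or $h=0$, then $C=1/\Lambda(d,h)$.
\end{theorem}

\begin{remark}
We have $\Lambda(d,0)=\min_{k\in[d]}(d/k+k-1)$. Thus, the LPIR rate obtained in \cite{local} for regular edge-transitive graphs is the LPIR capacity of every triangle-free $d$-regular graph.
\end{remark}

\begin{Proof}
The lower bound follows from Theorem~\ref{thm:lin}. For the converse, fix a scheme of rate $R$ and let $\mu=\langle\sum_j\mu_j\rangle$. By \eqref{eq:mu} and Lemmas~\ref{lem:gen} and \ref{lem:tree}, $\mu$ has mass at least $1$, and
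\begin{align}
\tau\ge d\int w_m\,\mathrm d\mu\quad(m\in[d]),\qquad
\lambda p_i-(d-1)p_{i+1}\le\int(\lambda-\kappa)^+\mu(\mathrm d\kappa).\label{eq:both}
\end{align}
Round $\mu$ to the vector $x_k=\int(1-|\kappa+1-k|)^+\mu(\mathrm d\kappa)$, $k\in[d]$. For every $f$ that is linear between consecutive integers, $\int f\,\mathrm d\mu=\sum_kx_kf(k-1)$. Hence, $\sum_kx_k\ge1$ and \eqref{eq:lp} holds, i.e., $p_{i+1}\ge F_x(p_i)$.

Let $\phi$ be the linear interpolation of $1/(\kappa+1)$ between the integers, so that $\sum_kx_k/k=\int\phi\,\mathrm d\mu$. By \eqref{eq:J}, \eqref{eq:rate} and \eqref{eq:both}, for $0<\alpha\le1$,
\begin{align}
w_m\ge\alpha\phi\text{ on }[0,d-1]\quad\Longrightarrow\quad1/R\ge\alpha\Lambda.\label{eq:compare}
\end{align}
We need two facts about $w_m$:
\begin{align}
w_m(\kappa)&=\frac{m-1}{m+1}(1-\kappa)^++\frac{2m-\kappa}{m(m+1)},&&\kappa\le m,\label{eq:small}\\
w_m(\kappa)&\ge\frac{m}{(m+1)\kappa}\ge\frac m{m+1}\,\phi(\kappa),&&\kappa\ge m.\label{eq:large}
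\end{align}
The first is a direct summation. For the second, a convex $f$ on $[0,1]$ lies below its Bernstein polynomial of degree $d-1$, by Jensen's inequality. Integrating gives $\frac1d\sum_{l=0}^{d-1}f(\frac l{d-1})\ge\int_0^1f$. We apply this to $f(s)=(m-s\kappa)^+$, whose integral is $m^2/(2\kappa)$, and use $\phi(\kappa)\le1/(\lfloor\kappa\rfloor+1)\le1/\kappa$.

\paragraph{Exactness for $d\le4$.} By \eqref{eq:small}, $w_2=\phi$ on $[0,\min(2,d-1)]$. For $d=4$ and $\kappa\in[2,3]$, direct summation gives $w_2(\kappa)=(6-\kappa)/12=\phi(\kappa)$. Thus, \eqref{eq:compare} applies with $\alpha=1$.

\paragraph{The factor $4/3$.} Let $d\ge5$. On $[0,3]$, the function $w_3$ is linear between the integers, with values $1,\frac5{12},\frac13,\frac14$. Together with \eqref{eq:large}, this gives $w_3\ge\frac34\phi$.

\paragraph{The factor $1+4d^{-1/3}$.} We may assume that $d>12^3$, since otherwise this factor is at least $4/3$. Let $m=\lfloor d^{1/3}\rfloor\ge12$ and $\eta=\mu([0,m])$. By \eqref{eq:small}, $w_m\ge1/(m+1)$ on $[0,m]$, so $\eta\le(m+1)\tau/d$. Move this mass to the point $m$, and let $\tilde x$ be the rounding of the resulting measure. Since $\phi(m)=1/(m+1)$, \eqref{eq:both} and \eqref{eq:large} give $d\sum_k\tilde x_k/k\le(1+1/m)\tau$.

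The move lowers each of $X_1,\ldots,X_m$ by at most $\eta$ and preserves the other partial sums. Hence, $F_{\tilde x}\le F_x+\delta$, where $\delta=m\eta/(d-1)$. To keep this error from accumulating, let $\hat x$ be $\tilde x$ with $\delta$ added to its first coordinate. Then,
\begin{align}
F_{\hat x}(p+\delta)=F_{\tilde x}(p)\le F_x(p)+\delta,
\end{align}
and induction gives $F_{\hat x}^i(1)\le p_i+\delta$ for all $i\le h+1$. Using $(d-1)^{h+1}\le db_h$,
\begin{align}
\Lambda\le J(\hat x)&\le b_h\Big[\Big(1+\frac1m\Big)\tau+2d\delta\Big]+(d-1)^{h+1}p_{h+1}\\
&\le\Big(1+\frac1m+\frac{2m(m+1)}{d-1}\Big)\frac1R.
\end{align}
Finally, $1/m\le1.1\,d^{-1/3}$ and $2m(m+1)/(d-1)\le2.2\,d^{-1/3}$.

\paragraph{Exactness for $h=0$.} The definition of $w_m$ gives $w_m(\kappa)\ge(2m-\kappa)^+/(m(m+1))$ for all $\kappa$. By \eqref{eq:both} with $\lambda=2m$,
\begin{align}
\frac{m(m+1)}d\,\tau+(d-1)p_1\ge2m,\qquad m\in[0:d],
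\end{align}
where the case $m=0$ is trivial. Choose $k\in[d]$ with $k(k-1)\le d\le k(k+1)$. Combine the cases $m=k-1$ and $m=k$, with weight $(k(k+1)-d)/(2k)$ on the former and the complementary weight on the latter. This gives $1/R\ge\tau+(d-1)p_1\ge d/k+k-1\ge\Lambda(d,0)$.
\end{Proof}

\begin{corollary}[Graphs with few short cycles]\label{cor:random}
Fix $d$ and $h$, and require equal message lengths. For $d$-regular graphs on $N\to\infty$ vertices with $o(N)$ cycles of length at most $2h+3$, the capacity formulas and bounds of Theorems~\ref{thm:lin} and \ref{thm:gen} hold up to an additive $o(1)$. For $d\ge3$, this applies with high probability to a uniformly random $d$-regular graph.
\end{corollary}

\begin{Proof}
Call $\theta$ bad if $G_\theta$ is not a tree. There are $o(K)$ bad messages. For achievability, select an endpoint of each bad message. Each selected server $n$ also returns its entire storage whenever $\theta\in\mathcal P_n$. For a good $\theta$, the scheme is otherwise unchanged. For a bad $\theta$, every protected server receives a randomly filled template, and the selected endpoint supplies $W_\theta$. Privacy is preserved, and $\sum_\theta D_\theta\le K\Lambda L+o(K)L$.

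For the converse, define the $p_i$ by summing over good $\theta$ only. Then, $p_0\ge1-o(1)$, and the upper bounds in \eqref{eq:p0} and \eqref{eq:pi} persist because $g_j^*$, $\Gamma_j$ and $\Gamma_j^{\rm lin}$ are nonnegative. All but $o(N)$ servers have $|\mathcal P_n|=db_h$, and $H(A)\le dL$ always. Thus, \eqref{eq:rate} holds up to $o(1)$. We divide all normalized quantities by $p_0$ and repeat the preceding proofs.

A random regular graph has a bounded expected number of cycles of each fixed length \cite{bollobas}, which gives the last claim.
\end{Proof}

\section{The Scaling Law}\label{sec:law}
\begin{theorem}[Cost of $h$-neighbor privacy]\label{thm:law}
Let $\epsilon=2^{-(h+1)}$. For all $d\ge2$ and $h\ge0$, every $d$-regular graph of girth at least $2h+4$ with $h$-neighbor privacy satisfies
\begin{align}
\frac1{8\,b_h\,d^{\epsilon}}\le C\le\frac8{3\,b_h\,d^{\epsilon}}.\label{eq:uniform}
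\end{align}
For fixed $h$ and $d\to\infty$, uniformly over these graphs,
\begin{align}
C=\frac{1+o(1)}{4d^h}\left(\frac4d\right)^{\epsilon}.\label{eq:sharp}
\end{align}
\end{theorem}

\begin{remark}
By \eqref{eq:uniform}, the optimal download per message symbol, divided by the number $2b_h$ of protected servers, is $\Theta(d^{2^{-(h+1)}})$ with absolute constants. It stays bounded exactly when $h\ge\log_2\log_2d-O(1)$.
\end{remark}

\begin{remark}
A template with one sum size $k$ has $J=b_hd/k+(k-1)^{h+1}$. For fixed $h$, its minimum over $k$ has order $d^{h+1/(h+2)}$. For every $h\ge1$, using several sizes therefore saves a power of $d$.
\end{remark}

\begin{Proof}
By Theorem~\ref{thm:gen}, it suffices to show that $\frac12b_hd^\epsilon\le\Lambda\le8b_hd^\epsilon$, and that $\Lambda\sim4d^h(d/4)^\epsilon$ for fixed $h$. Put $\sigma=\max\{1,(d/4)^\epsilon\}$.

\paragraph{Upper bound on $\Lambda$.} Define
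\begin{align}
\bar p_i=2^{-i}\sigma^{1-2^i},\qquad\alpha_i=\tfrac12\sigma^{-2^i},\qquad k_i=1+\lfloor(d-1)\alpha_i\rfloor,
\end{align}
so that $\bar p_0=1$ and $\bar p_{i+1}=\alpha_i\bar p_i$. Let $x$ place mass $\bar p_i$ at $k_i$ for each $i\in[0:h]$, adding the masses when sizes coincide. Since $X_m\ge\bar p_i$ for $m\ge k_i$, we have $F_x(\bar p_i)\le\bar p_i(k_i-1)/(d-1)\le\bar p_{i+1}$. Also,
\begin{align}
\frac{d\,\bar p_i}{k_i}\le\frac d{d-1}\,2^{1-i}\sigma,\qquad(d-1)^{h+1}\bar p_{h+1}\le b_h\,d\,\bar p_{h+1}\le b_h2^{1-h}\sigma,
\end{align}
where the last step uses $\sigma^{2^{h+1}}\ge d/4$. Summing and using \eqref{eq:J},
\begin{align}
\Lambda\le\frac{4d}{d-1}\,b_h\sigma.
\end{align}
This is at most $8b_hd^\epsilon$, and it is $(1+o(1))4d^h(d/4)^\epsilon$ for fixed $h$.

\paragraph{Uniform lower bound on $\Lambda$.} Let $x$ be an optimal probability vector, $p_i=F_x^i(1)$ and $\tau=d\sum_kx_k/k$. By \eqref{eq:y} and the Cauchy--Schwarz inequality,
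\begin{align}
p_i^2\le\Big(\sum_k\frac{y_{i,k}}k\Big)\Big(\sum_kky_{i,k}\Big)\le\tau\Big(\frac{p_i}d+p_{i+1}\Big).
\end{align}
Put $\pi_i=b_hp_i/(2\Lambda)$. Since $\tau\le\Lambda/b_h$, we get $\pi_i^2\le\frac12(\pi_i/d+\pi_{i+1})$, and hence
\begin{align}
\pi_i\le\max\{1/d,\sqrt{\pi_{i+1}}\}.\label{eq:sqrt}
\end{align}
Next, $\tau\ge1\ge p_{h+1}$ and $(d-1)^{h+1}\ge(d-2)b_h$. These give $\Lambda\ge b_h(d-1)p_{h+1}$, so $\pi_{h+1}\le1/d$. Iterating \eqref{eq:sqrt} yields $\pi_0\le d^{-\epsilon}$, that is, $\Lambda\ge\frac12b_hd^\epsilon$.

\paragraph{Sharp lower bound on $\Lambda$.} Fix $h$, let $d\to\infty$, and keep the same $x$, $p_i$ and $\tau$. For $i\in[0:h]$, set
\begin{align}
m_i=\big\lfloor d\sigma^{-2^i}\big\rfloor,\qquad\nu_i=\prod_{l=i+1}^h\frac{m_l}{d-1}.
\end{align}
Then, $m_i\le d-1$ for large $d$, $m_i\to\infty$, $m_{i+1}/m_i\to0$ for $i<h$, and $\nu_i\sim(4/d)\sigma^{2^{i+1}}\sim4d/m_i^2$. Multiply \eqref{eq:lp} for $m=m_i$ by $\nu_i$, and sum over $i$. The terms in $p_1,\ldots,p_h$ cancel, leaving
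\begin{align}
(d-1)p_{h+1}+\sum_kx_k\sum_{i=0}^h\nu_i(m_i+1-k)^+\ge\nu_0m_0=(1+o(1))4\sigma.\label{eq:dual}
\end{align}
With $u_i=k/(m_i+1)$, the inner sum is at most $(1+o(1))\frac dk\sum_i4u_i(1-u_i)^+$. Only indices with $u_i<1$ contribute to the last sum. The largest such index contributes at most $1$. Every smaller one has $u_i\le(m_{i+1}+1)/(m_i+1)=o(1)$. The inner sum is thus at most $(1+o(1))d/k$, uniformly in $k$.

Therefore, \eqref{eq:dual} gives $\tau+(d-1)p_{h+1}\ge(1-o(1))4\sigma$. Since $\Lambda\ge(d-1)^h\big(\tau+(d-1)p_{h+1}\big)$, the proof is complete.
\end{Proof}

\section{Conclusion and Future Work}\label{sec:conc}
For $d$-regular graphs of girth at least $2h+4$, we determined the linear capacity under $h$-neighbor privacy. We also determined the unrestricted capacity of these graphs within a factor of $4/3$ in all cases, asymptotically as $d$ grows, and exactly when $d\le4$ or $h=0$. The exponent $h+2^{-(h+1)}$ arises because the fraction of each message that must be canceled is roughly squared at every hop.

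Two questions remain. The first is whether $C=1/\Lambda(d,h)$ also holds for $d\ge5$ and $h\ge1$. By \eqref{eq:compare}, it would suffice to prove Lemma~\ref{lem:gen} with $\phi$ in place of $w_m$. The second concerns graphs with many short cycles or unequal degrees. The single-server inequalities still hold there, but Lemma~\ref{lem:tree} needs a replacement, since interference can reach a server along several paths and different servers carry different weights.

\end{document}
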